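# Random Process Clustering at the Information Limit: A Phase Transition at the Landau Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long noisy, randomly subsampled observations of stationary Gaussian processes must be for clustering to be possible when their power spectral densities (PSDs) overlap almost completely. The PSDs share a multiband component of total bandwidth $W$ and differ in a fraction $\delta$ of their power. Each sample is observed with probability $p$, in white noise of variance $\sigma^2$. Known guarantees require a length of order $\delta^{-2}$. We show that the true requirement has a phase transition at the Landau rate $p=W$. If $p\ge W$ and the models differ outside the shared band, it is $(1+\sigma^2/\delta)^2$ up to subpolynomial factors. If $p<W$, it is larger by a power of $1/(\delta+\sigma^2)$, which we find exactly for low-pass overlap. A single algorithm attains the limit on every instance of the model. It knows neither the parameters nor the number of generative models, and its running time is almost linear in the observation length.

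## I. Introduction

Suppose that $N$ time series of length $M$ are produced by an unknown number of stationary Gaussian processes, that they are observed in noise, and that entries are missing at random. The task is to group the series by the process that produced them. Tschannen and Bölcskei [1] showed that this is possible even when the PSDs overlap strongly. Their algorithms compare Blackman–Tukey (BT) spectral estimates in $L^1$-distance, and their clustering condition requires $M$ to be at least of order $\delta^{-2}$ when the PSDs are at distance $\delta$. As they point out, the condition is only sufficient. It suggests a tradeoff between overlap, observation length, missing entries, and noise, but does not determine it.

There is room for a very different answer. If the part shared by the PSDs leaves some frequencies free and no entries are missing, a filter can remove that part, however strong it is. Missing entries destroy such filters, because they spread the shared power over all frequencies. The question is how much of this loss is unavoidable.

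*Contributions:* We answer this question as $\delta\to0$, uniformly in the noise variance and up to factors $\delta^{o(1)}$. Let $M^\star$ be the length needed to classify one observation when all generative models are known.

First, we give an algorithm that clusters exactly at length $M^\star$ with no knowledge of the models or of their number. This holds for every arrangement of the shared bands and every sampling probability.

Second, we show that $M^\star$ has a phase transition when the sampling probability crosses the total shared bandwidth. At and above this rate, missing entries cost nothing on the polynomial scale. Below it, every algorithm pays a polynomial price.

Third, we compute this price for low-pass overlap. At low noise, $M^\star=\delta^{-\min\{\gamma,2\}+o(1)}$, where $\gamma$ solves an explicit scalar equation and can be any positive number. In contrast, BT estimates with a fixed window fail whenever $M\delta^2\to0$.

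*Relation to prior work:* Consistency of process clustering and of spectral discrimination was studied in [2], [3]. Thresholds for clustering with missing data are known for Gaussian mixtures that differ in their means [4]. The guarantees for Toeplitz covariance estimation in [5] are in spectral norm, and total variation distance, which governs clustering, is listed there as open.

Landau [6] identified the bandwidth as the critical density for sampling and interpolation. Sets of independent random points contain arbitrarily long gaps and are not sets of stable sampling [7]; random periodic patterns are treated in [8]. For a single band, ill-conditioning under random sampling was studied in [9]–[11]. In particular, [9] observed numerically a power law for the small eigenvalues in a related model. Logarithmic potentials were used in [12] to find condition numbers of deterministic Fourier submatrices. Filters adapted to an irregular sampling pattern go back at least to Bronez [13].

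Our proofs borrow the steepness inequality of Grimmett and Piza [14], Lions' stable splitting argument [15], and the symmetrization of self-normalized sums [16]. The low-pass analysis uses short intervals and multipliers in the manner of Beurling and Malliavin [17], and the strip subordination familiar from conjugate function inequalities [18].

*Notation:* Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and $[n]=\{1,\dots,n\}$. For $c\in\ell^2(\mathbb Z)$ we set $\hat c(f)=\sum_n c[n]e^{-2\pi \mathrm ifn}$ and $\|c\|_\Omega^2=\int_\Omega|\hat c|^2$. The spectrum of $c$ is the support of $\hat c$. $\mathbf T(h)$ is the Toeplitz operator with quadratic form $\int|\hat c|^2h$, and $\mathbf T_S(h)$ is its restriction to $S\subset\mathbb Z$. Under $\mathrm P_p$, the random set $S$ contains each integer independently with probability $p$. $\mathrm{KL}(\cdot\|\cdot)$ is the binary relative entropy.

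## II. Formal problem statement and algorithm

We are given length-$M$ observations $x_1,\dots,x_N$, each stemming from one of $L$ generative models, with missing entries set to zero. We seek the partition of the observations by model. Nothing else is known to the algorithm.

Set $J=\lceil(\log M)^{1/3}\rceil$ and $R=2^J$. Then $R$ eventually exceeds every power of $\log M$, while $R^J=M^{o(1)}$. Let $\mathcal B$ be the set of functions
$$b=1_{E'}+2^{-j},\qquad j\in\{0,\dots,R\},$$
where $E'=-E'$ is a union of at most $J$ arcs with endpoints in $R^{-3}\mathbb Z$.

**The whitened process clustering (WPC) algorithm.**

**Step 1:** Cut each observation into $n_b=\lfloor M/R\rfloor$ consecutive blocks of length $R$.

**Step 2:** For each $b\in\mathcal B$ and each block $t$ of $x_i$, let $S$ be the observed positions and $\mathbf y$ the observed values. Extend $z=\mathbf T_S(b)^{-1}\mathbf y$ by zeros and compute
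$$\mathbf v_{i,t}=\Big(\sum_n z[n]z[n+m]\Big)_{|m|<R}.$$
Set $\mathbf m_i=\sum_t\mathbf v_{i,t}$ and $\mathbf V_i=\sum_t\mathbf v_{i,t}\mathbf v_{i,t}^\top$.

**Step 3:** Compute
$$D(x_i,x_j)=\max_{b\in\mathcal B}\,(\mathbf m_i-\mathbf m_j)^\top(\mathbf I+\mathbf V_i+\mathbf V_j)^{-1}(\mathbf m_i-\mathbf m_j).$$

**Step 4:** Join $i$ and $j$ if $D(x_i,x_j)\le R^J$, and return the connected components.

Step 2 suppresses a candidate shared band with a filter adapted to the entries present in the block. Step 3 is a Hotelling-type statistic, whose normalization makes wrong candidates harmless. Since $|\mathcal B|=R^{O(J)}$, the algorithm needs $NM^{1+o(1)}+N^2M^{o(1)}$ arithmetic operations.

## III. Analytical performance results

We use the observation model of [1]. A zero-mean stationary Gaussian process with PSD $s^{(\ell)}$ is added to independent white Gaussian noise of variance $\sigma^2\in[0,1]$. Each entry is then kept, independently, with probability $p\in(0,1]$. Different observations may be arbitrarily dependent. The PSDs are
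$$s^{(\ell)}=(1-\delta)s+\delta u_\ell,\qquad \ell\in[L], \tag{1}$$
where $s,u_1,\dots,u_L$ are fixed even PSDs of unit power satisfying the following.

**(A1)** The shared PSD $s$ is bounded. It vanishes outside a finite union $E$ of disjoint nondegenerate closed arcs of total length $W\in(0,1)$. For some $\kappa\ge1$, it satisfies $s(f)\ge C^{-1}\operatorname{dist}(f,\mathbb T\setminus E)^\kappa$.

**(A2)** The $u_\ell$ are distinct, continuous, and strictly positive. Their autocorrelations are $O(e^{-|m|^\alpha})$ for some $\alpha>0$.

Condition (A2) covers all ARMA spectra without zeros or poles on the unit circle. The $L^1$-distances between the PSDs (1) are proportional to $\delta$. We write
$$\tau=\delta+\sigma^2$$
for the level of the spectrum outside $E$. Constants $C$ may change from line to line and may depend on $s$, the $u_\ell$, and $p$, but never on $\delta,\sigma,M,N$. All terms $o(1)$ in exponents of $\delta$ refer to $\delta\to0$ and are uniform in $\sigma$.

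**Definition 1.** The *critical length* $M^\star$ is the smallest $M$ for which the laws of a length-$M$ observation under any two of the models are at total variation distance at least $1/2$.

For $M<M^\star$, some pair of models cannot be told apart with average error below $1/4$, even when all parameters are known. Reliable clustering of independent observations is then impossible.

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and*
$$M\ge\delta^{-\varepsilon}M^\star,$$
*WPC returns the true partition with probability at least $1-Ne^{-R}$. Conversely, if $M\le\delta^{\varepsilon}M^\star$, the smallest total variation distance between two models tends to $0$ as $\delta\to0$.*

In particular, WPC finds the number of models present. Clusters may be singletons, and $N$ may be superpolynomial in $M$. The next two results evaluate $M^\star$.

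**Theorem 2.**

1. *If $p\ge W$ and every two of the $u_\ell$ differ somewhere outside $E$, then $M^\star=\delta^{o(1)}(1+\sigma^2/\delta)^2$.*
2. *If $p<W$, there is $a>0$, depending only on $E$ and $p$, such that $M^\star\ge C^{-1}(1+\sigma^2/\delta)^2\,\tau^{-a}$.*
3. *If two of the $u_\ell$ agree outside $E$, then $M^\star=\delta^{-2+o(1)}$ for every $p$.*

The length in part 1 is the one required when no entries are missing and the shared component is absent altogether. The location of the transition depends only on $W$, not on the number or position of the bands.

For $p<W$, define $\gamma=\gamma(p,W)>0$ by
$$\frac2\pi\int_0^\infty\frac{pe^{2\gamma t}}{1-p+pe^{2\gamma t}}\,\frac{\mathrm dt}{\cosh t}=W. \tag{2}$$
The left side increases strictly from $p$ to $1$ with $\gamma$, so the solution is unique and continuous in $(p,W)$.

**Theorem 3.** *Let $E=[-W/2,W/2]$ and $p<W$. Assume that no two of the $u_\ell$ agree on a neighborhood of $f=1/2$, which is automatic for ARMA spectra. Then*
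$$M^\star=\delta^{o(1)}\Big(1+\frac{\sigma^2}{\delta}\Big)^{2}(\delta+\sigma^2)^{-\min\{\gamma(p,W),\,2\}}. \tag{3}$$

For example, with half the entries missing and $\sigma^2\le\delta$, Theorems 2 and 3 give the following.

| Shared bandwidth $W$ | $M^\star$, up to $\delta^{o(1)}$ |
|---|---|
| at most $1/2$ | $1$ |
| $1/2+(\log 2)/\pi\approx0.721$ | $\delta^{-1/2}$ |
| $1/2+1/\pi\approx0.818$ | $\delta^{-1}$ |
| at least $1/2+\sqrt2\log(1+\sqrt2)/\pi\approx0.897$ | $\delta^{-2}$ |

The proof explains (3). Below the Landau rate, a typical stretch of data has too few samples to cancel the shared band. With probability $\tau^{\gamma+o(1)}$, however, a stretch of length $O(\log(1/\tau))$ is dense enough to cancel it down to level $\tau$. For $\gamma<2$ these rare stretches determine the critical length.

Two limitations should be noted. For a general union of bands and $p<W$, WPC is optimal but we have no closed form for $M^\star$. Also, the results concern exponents, and the parameters of WPC are not tuned for moderate $M$.

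## IV. Comparison with nearest neighbor process clustering

The algorithms of [1] use the distance $d(x,x')$, which is half the $L^1$-distance between BT estimates. For a fixed window, the order $\delta^{-2}$ in their guarantee cannot be improved.

**Proposition 1.** *Fix a finitely supported lag window that is nonzero at lag $0$. Let $x,x'$ stem from model $\ell$ and $x''$ from model $k$, all three independent. If $\delta\to0$, $M\to\infty$, and $M\delta^2\to0$, then $\mathrm P[d(x'',x)<d(x',x)]\to1/2$.*

*Proof.* Let $\hat{\mathbf r}$ collect the sample autocorrelations at the nonnegative lags in the support of the window. Its mean depends on the model only by $O(\delta)=o(M^{-1/2})$.

Given the sampling pattern, a linear combination of the entries of $M\hat{\mathbf r}$ is a Gaussian quadratic form with bounded eigenvalues. Its conditional variance changes by $O(1)$ when one entry of the pattern changes, so it is deterministic up to $o(M)$ in probability. Its conditional mean is a sum of bounded, finitely dependent terms. Both contributions satisfy a central limit theorem.

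Hence, along subsequences, $\sqrt M(\hat{\mathbf r}-\mathbb E\hat{\mathbf r})$ has a Gaussian limit. The limit is the same for all models, since their covariance matrices differ by $O(\delta)$ in spectral norm. Its variance at lag $0$ is positive. The two rescaled distances therefore converge jointly to $\|G''-G\|$ and $\|G'-G\|$, for a norm and i.i.d. nonzero Gaussian vectors. These are exchangeable and almost surely different. ∎

## Appendix A: Proofs of Theorems 1–3

Fix $k\ne\ell$ and put $\Delta=u_k-u_\ell$ and $\mathbf\Sigma_S=\mathbf T_S(s+\tau)$. Define
$$\iota(S)=\delta^2\operatorname{tr}\big(\mathbf\Sigma_S^{-1}\mathbf T_S(\Delta)\mathbf\Sigma_S^{-1}\mathbf T_S(\Delta)\big),\qquad I(n)=\mathbb E\,\iota(S\cap[n]).$$
Here $\iota(S)$ is the squared Hilbert–Schmidt norm of the form $\delta\mathbf T(\Delta)$ on the sequences supported on $S$, with inner product given by $\mathbf T(s+\tau)$. Hence $\iota$ increases with $S$. For every nonzero complex $c$ supported on $S$,
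$$\iota(S)\ge\delta^2\left(\frac{\int|\hat c|^2\Delta}{\int|\hat c|^2(s+\tau)}\right)^2. \tag{4}$$
We also have
$$\iota(S)\le C\delta^2\operatorname{tr}\mathbf\Sigma_S^{-2}\le C|S|\delta^2/\tau^2,\qquad I(n)\ge C^{-1}\delta^2\quad(n\ge C). \tag{5}$$
The last bound holds because $\Delta$ has a nonzero Fourier coefficient and $s+\tau$ is bounded.

Given the pattern $S$, let $\mathbf C_k,\mathbf C_\ell$ be the covariance matrices of the observed entries. They are within constant factors of $\mathbf\Sigma_S$ and differ by $\delta\mathbf T_S(\Delta)$. The symmetrized Kullback–Leibler divergence is
$$\tfrac12\delta^2\operatorname{tr}\big(\mathbf C_k^{-1}\mathbf T_S(\Delta)\mathbf C_\ell^{-1}\mathbf T_S(\Delta)\big)\le C\iota(S).$$
By Pinsker's inequality, the total variation distance at length $M$ satisfies
$$\mathrm{TV}^2\le CI(M). \tag{6}$$

Set $H=\lceil\log(1/\delta)\rceil$ and $R_0=H^{\max\{17,\lceil2/\alpha\rceil\}}$. From now on $\delta$ is small. The theorems follow from four propositions.

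**Proposition 2.** *Fix $\varepsilon>0$. If $MI(R_0)\ge\delta^{-\varepsilon}$ for every pair of models, then WPC succeeds with probability at least $1-Ne^{-R}$.*

**Proposition 3.** *Let $p<W$.*

*(a) For some $a=a(E,p)>0$, we have $I(M)\le CM\delta^2\tau^{a-2}$ for all $M$.*

*(b) For $M\le\delta^{-3}$, we have $I(M)\le H^CMI(R_0)$.*

**Proposition 4.** *If $p\ge W$ and $\Delta$ is nonzero somewhere outside $E$, then $I(R_0)\ge\delta^{o(1)}\delta^2/\tau^2$.*

**Proposition 5.** *Under the assumptions of Theorem 3, Proposition 3(a) holds for every $a\in(0,\min\{\gamma,2\})$, with $C$ depending on $a$. Moreover, $I(R_0)\ge\delta^{o(1)}\delta^2\tau^{\gamma-2}$.*

*Proof of Theorem 1.* In all cases,
$$I(M)\le\delta^{-o(1)}MI(R_0)\qquad(M\le\delta^{-3}). \tag{7}$$
For $p<W$ this is Proposition 3(b). In the setting of Proposition 4 it follows from (5). In the remaining case, the smooth function $\Delta$ vanishes outside $E$, so $|\Delta|\le Cs$ by (A1). Then $I(M)\le CM\delta^2$, and (5) gives (7).

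Let $I_0$ be the minimum of $I(R_0)$ over all pairs, so that $C^{-1}\delta^2\le I_0\le CR_0$. Apply Proposition 2 to independent observations, one from each model and one to be classified. This gives a test with vanishing error, and hence $M^\star\le\delta^{-o(1)}/I_0\le\delta^{-3}$. Using (6) and (7) at $M=M^\star$ gives the reverse inequality. Thus
$$M^\star=\delta^{o(1)}/I_0. \tag{8}$$
The first claim now follows from Proposition 2, and the second from (6) and (7). ∎

*Proof of Theorems 2 and 3.* Note that $\tau/\delta=1+\sigma^2/\delta$. Part 1 of Theorem 2 follows from (5), (8), and Proposition 4. Part 2 follows from (6) and Proposition 3(a). Part 3 follows from (5), (8), and the bound $I(M)\le CM\delta^2$ above. Theorem 3 follows from (8), Proposition 5, and $I_0\ge C^{-1}\delta^2$. ∎

## Appendix B: Proof of Proposition 2

We use two published inequalities.

**Fact 1** (Erdélyi [19]). *If $c$ has at most $j$ nonzero entries and $\Gamma$ is an arc, then $\max_\Gamma|\hat c|^2\le Cj^2\|c\|_\Gamma^2/|\Gamma|$, with an absolute constant.*

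**Fact 2** (Chen, Dafnis, and Paouris [20]). *Let $\mathbf y_1,\dots,\mathbf y_n$ be jointly Gaussian and centered. If their joint covariance is at most $Q$ times its block diagonal part, then $\mathbb E\prod_tF_t(\mathbf y_t)^{1/Q}\le\prod_t(\mathbb EF_t(\mathbf y_t))^{1/Q}$ for all measurable $F_t\ge0$.*

Let $E(\eta)=\{f:\operatorname{dist}(f,\mathbb T\setminus E)\ge\eta\}$. If $c$ has at most $j$ nonzero entries and $j\ge C$, then Fact 1 and (A1) give
$$\max_E|\hat c|^2\le Cj^2\|c\|_E^2,\qquad \|c\|_E^2\le2\|c\|^2_{E(2j^{-3})}\le j^C\!\int|\hat c|^2s. \tag{9}$$

The hypothesis and (5) imply $M\ge\delta^{-\varepsilon/2}$, so $R\ge R_0$. They also imply
$$MI(R)\ge\max\{\delta^{-\varepsilon},C^{-1}M\delta^2\}\ge C^{-1}M^{\varepsilon/(2+\varepsilon)}\ge R^{2J}. \tag{10}$$
Below, $Q$ is a sufficiently large fixed power of $R$.

*Decoupling the blocks.* Let $\tilde s=s^{(\ell)}+\sigma^2$, and let $e_1,\dots,e_R$ be an orthonormal basis of $\mathbb R^{[R]}$ for the form $\mathbf T(\tilde s)$. By (9) and $|\hat e_j|^2\le R\|e_j\|^2$, we have $\tilde s\sum_j|\hat e_j|^2\le Q$. The Cauchy–Schwarz inequality gives
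$$\int\Big|\sum_j\hat e_j(f)\sum_t\beta_{tj}e^{-2\pi\mathrm iftR}\Big|^2\tilde s(f)\,\mathrm df\le Q\sum_{t,j}\beta_{tj}^2 .$$
So Fact 2 applies to the complete blocks of an observation. Apply it conditionally on the sampling pattern, which is independent across blocks, and then use Jensen's and Markov's inequalities. For any function $F$ of a subsampled block that is bounded above, and any $\lambda>0$,
$$\mathrm P\Big[\sum_tF(\text{block }t)>n_b\log\mathbb Ee^{F}+Q\lambda\Big]\le e^{-\lambda}. \tag{11}$$

Put $q(y)=2y-y^2\le1$. For fixed $b$, the quadratic form in Step 3 equals
$$\max_{\mathbf h}\ \sum_tq(\mathbf h^\top\mathbf v_{i,t})+\sum_tq(-\mathbf h^\top\mathbf v_{j,t})-\|\mathbf h\|^2. \tag{12}$$

*Observations from the same model.* Let $\Psi(\mathbf h)=\log\mathbb Ee^{q(\mathbf h^\top\mathbf v)/4}$. For independent copies $Y,Y'$ of $\mathbf h^\top\mathbf v$, symmetry and $\cosh y\le e^{y^2/2}$ give
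$$e^{\Psi(\mathbf h)+\Psi(-\mathbf h)}=\mathbb E\Big[\cosh\Big(\frac{Y-Y'}2\Big)e^{-(Y^2+Y'^2)/4}\Big]\le1. \tag{13}$$

The maximizer in (12) satisfies $\|\mathbf h\|^2\le2n_b$. Except with probability $e^{-R^2/C}$ per observation, all blocks have $\|\mathbf y\|^2\le R^3$, and hence $\|\mathbf v_{i,t}\|\le e^{2R}$ for all $b$. The objective in (12) is then $e^{6R}$-Lipschitz on that ball. The ball has a symmetric $e^{-6R}$-net with at most $e^{14R^2}$ points.

Apply (11) with $F=q(\mathbf h^\top\mathbf v)/4$ and $\lambda=15R^2$ to every net point and every $b$. By (13), $D(x_i,x_j)\le120QR^2+1<R^J$ for all pairs from the same model. The failure probability is at most $e^{-R^2/C}$ per observation.

*Observations from different models.* Choose $b\in\mathcal B$ with $E(R^{-3})\subset E'\subset E$ and $\tau/2<2^{-j}\le\tau$. Put $\mathbf B=\mathbf T_S(b)$. By (9), $\mathbf B$ is within a factor $Q$ of both $\mathbf\Sigma_S$ and the true covariance matrices. Define
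$$\mathbf A=\delta\mathbf B^{-1/2}\mathbf T_S(\Delta)\mathbf B^{-1/2},\qquad \mathbf w=\mathbf B^{-1/2}\mathbf y,\qquad I_b=\mathbb E\operatorname{tr}\mathbf A^2 .$$
Then $\mathbf A$ has bounded spectral norm and $I_b\ge I(R)/Q^2$.

Let $\theta=Q^{-2}R^{-4}$, and let $\mathbf h$ consist of the Fourier coefficients of $\theta\delta\Delta$. Then $\|\mathbf h\|\le1$ and $Y=\mathbf h^\top\mathbf v=\theta\mathbf w^\top\mathbf A\mathbf w$. Consequently
$$\mathbb E_kY-\mathbb E_\ell Y=\theta I_b,\qquad \mathbb E_kY^2,\ \mathbb E_\ell Y^2\le3\theta^2Q^2R^2I_b .$$
Except with probability $e^{-R^2/C}$ per observation, all blocks have $\|\mathbf w\|^2\le QR^3$, and thus $|Y|\le1$.

Let $\bar Y$ be $Y$ clipped to $[-1,1]$. We have $|Y-\bar Y|\le Y^2$, and $e^{-q(y)/4}\le1-y/2+y^2$ for $|y|\le1$. Applying (11) to $F=-q(\pm\bar Y)/4$ with $\lambda=R^2$ therefore gives
$$\sum_tq(\pm Y_t)\ge\pm2n_b\mathbb EY-6n_b\mathbb EY^2-4QR^2 .$$
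Use the plus sign for model $k$ and the minus sign for model $\ell$. By (12) and (10),
$$D(x_i,x_j)\ge n_b\theta I_b-9QR^2>R^J .$$
Each observation enters at most $L$ such bounds, so the total failure probability is at most $Ne^{-R}$. ∎

## Appendix C: Interpolation on Bernoulli sets

For each $\eta>0$, fix a sequence $\psi_\eta$ with spectrum in $[-\eta,\eta]$, $\psi_\eta[0]=1$, and $|\psi_\eta[m]|\le C_\eta e^{-|m|^{3/4}}$. The Fourier coefficients of a suitable Gevrey bump function have these properties.

Let $\Omega$ be a finite union of closed arcs. Define $A_n(S)\in[1,\infty]$ as the least $A$ for which there is a sequence $\varphi_n$ with spectrum in $\Omega$ and
$$\varphi_n[n]=1,\qquad \varphi_n=0\text{ on }S\setminus\{n\},\qquad |\varphi_n[m]|\le Ae^{-\sqrt{|m-n|}} .$$
It increases with $S$. By compactness, the minimum is attained when finite, and $A_n(S)=\lim_{r\to\infty}A_n(S\cap[-r,r])$.

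**Lemma 1.** *If $0\le p<|\Omega|$, then $\mathbb E_pA_0^{2a}<\infty$ for some $a>0$.*

This lemma is the source of the phase transition. Its proof uses the following form of the steepness inequality [14].

**Lemma 2.** *Let $\mathcal G$ be a family of subsets of a finite set that is closed under taking subsets. Suppose $\mathrm P_{p'}[\mathcal G]\ge\beta>0$. Let $\nu(S)$ be the least number of points whose deletion puts $S$ in $\mathcal G$. Then, for $p<p'$,*
$$\mathrm P_p[\nu\ge j]\le e^{-4\beta(p'-p)j}.$$

*Proof.* The event $\mathcal A=\{\nu\ge j\}$ is increasing, and we may assume that it is nonempty. Let $\mu(S)$ be the least number of points whose addition puts $S$ in $\mathcal A$. Then $\mu=0$ on $\mathcal A$, $\mu\ge j$ on $\mathcal G$, and $|S|+\mu(S)$ is increasing. For $0<t<p'$, Harris' inequality gives
$$t(1-t)\frac{\mathrm d}{\mathrm dt}\mathrm P_t[\mathcal A]=\operatorname{Cov}_t(|S|,1_{\mathcal A})\ge\mathbb E_t[\mu]\,\mathrm P_t[\mathcal A]\ge\beta j\,\mathrm P_t[\mathcal A].$$
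Integrate from $p$ to $p'$. ∎

*Proof of Lemma 1.* Choose $\eta\in(0,1/2)$, a union of arcs $\Omega'$ with $\Omega'+[-2\eta,2\eta]\subset\Omega$, and $p'$ with $p<p'<|\Omega'|$. Put $\beta=(|\Omega'|-p')/2$.

We first count dimensions under $\mathrm P_{p'}$. Let $\mathbf F=\mathbf T(1_{\Omega'})$, and let $\mathbf P$ be the projection onto $\ell^2(S)$. By stationarity, the functional $\operatorname{Tr}\mathbf X=\mathbb E\mathbf X_{00}$ is cyclic on products of these operators. With $\pi_j(y)=1-(1-y)^j$,
$$\operatorname{Tr}(\mathbf F-\mathbf{FPF})^j=\operatorname{Tr}\mathbf F-\operatorname{Tr}\pi_j(\mathbf{PFP})\ge\operatorname{Tr}\mathbf F-\operatorname{Tr}\mathbf P=2\beta .$$
As $j\to\infty$, the operator on the left converges strongly to the projection $\mathbf\Pi$ onto the sequences with spectrum in $\Omega'$ that vanish on $S$. So $\mathbf\Pi_{00}\ge\beta$ with probability at least $\beta$. On that event, $\varphi[m]=\mathbf\Pi_{m0}/\mathbf\Pi_{00}$ has spectrum in $\Omega'$, vanishes on $S$, and satisfies $\varphi[0]=1$ and $\|\varphi\|^2\le1/\beta$.

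Let $\mathcal G$ consist of the subsets of $\{m:0<|m|\le r\}$ on which such a $\varphi$ vanishes. By Lemma 2, under $\mathrm P_p$ we reach $\mathcal G$ by deleting a set $Z$ whose size $\nu$ has an exponential tail, uniformly in $r$. Put
$$\varphi_0[m]=\varphi[m]\,\psi_\eta[m]\prod_{z\in Z}\frac{\sin(2\pi\theta_z(z-m))}{\sin(2\pi\theta_zz)},\qquad \theta_z=\min\Big\{\frac\eta\nu,\frac1{4|z|}\Big\}.$$
This sequence has spectrum in $\Omega$, equals $1$ at $0$, and vanishes on the rest of $S\cap[-r,r]$. The $i$th smallest $|z|$ is at least $i/2$, so the corresponding denominator has modulus at least $2\eta i/\nu$. The product is therefore at most
$$(2\eta)^{-\nu}\nu^\nu/\nu!\le(e/2\eta)^\nu .$$
Thus $A_0(S\cap[-r,r])\le C(e/2\eta)^\nu$. Choose $a$ small and let $r\to\infty$. ∎

## Appendix D: Proofs of Propositions 3 and 4

Let $\chi_\eta$ be the $H$-fold convolution of the uniform distribution on the integers of modulus at most $\lceil1/\eta\rceil$. It is supported on $|m|\le H\lceil1/\eta\rceil$. It satisfies $|\hat\chi_\eta|\le1$ everywhere, and $|\hat\chi_\eta(f)|\le4^{-H}$ for $\eta\le|f|\le1/2$.

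*Proof of Proposition 3(a).* Take $\Omega$ in the interior of $E$ with $|\Omega|>p$. For finite $S$ and $c$ supported on $S$, Young's inequality gives
$$\sum_{n\in S}\frac{|c[n]|^2}{A_n^2}=\Big\langle c,\sum_{n\in S}\frac{c[n]}{A_n^2}\varphi_n\Big\rangle\le C\|c\|_\Omega\Big(\sum_{n\in S}\frac{|c[n]|^2}{A_n^2}\Big)^{1/2}.$$
Hence $\mathbf\Sigma_S\succeq C^{-1}\operatorname{diag}(A_n^{-2}+\tau)$. By (5), for $0<a\le2$,
$$I(M)\le CM\delta^2\,\mathbb E(A_0^{-2}+\tau)^{-2}\le CM\delta^2\tau^{a-2}\,\mathbb EA_0^{2a}. \tag{14}$$
Lemma 1 completes the proof. ∎

*Proof of Proposition 3(b).* Keep $\Omega$, and set $\eta=H^{-15}$ and $r=H^{16}$. We first show that, with probability at least $1-\delta^{10}$, every $c$ supported on $S\cap[-r,r]$ satisfies
$$\|c\|_E\le H^C\|c\|_{E(2\eta)}+\delta\|c\|. \tag{15}$$

Fix $p'\in(p,|\Omega|)$. Let $\mathcal G$ consist of the sets $S'\subset[-r,r]$ with $\max_{|n|\le r}A_n(S')\le H^{C_1}$. By Lemma 1, $\mathrm P_{p'}[\mathcal G]\ge1/2$ for a suitable constant $C_1$. By Lemma 2, with probability at least $1-\delta^{10}$ we have $S\cap[-r,r]=S'\cup Z$, with $S'\in\mathcal G$ and $|Z|\le CH$.

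Write $c=c'+c''$, where $c'$ is the restriction of $c$ to the points within distance $H^3$ of $Z$. For $n$ in the support of $c''$, pairing $c$ with the sequence $\varphi_n$ for $S'$ gives
$$|c[n]|\le H^C\|c\|_\Omega+H^Ce^{-H^{3/2}}\|c\| .$$
So $\|c''\|\le H^C\|c\|_\Omega+\delta^2\|c\|$. The sequence $c'$ has at most $H^5$ nonzero entries, so (9) gives $\|c'\|_E\le\sqrt2\|c'\|_{E(2\eta)}$. Since $\Omega\subset E(2\eta)$, the triangle inequality proves (15).

Now let $S\subset[M]$ be the pattern and put $S_t=S\cap[t-r,t+r]$. Assume that (15) holds for all $S_t$. By (5), the complementary event contributes at most $C\delta^4$ to $I(M)$.

Split any $c$ supported on $S$ as $c=\sum_tc_t$, where $c_t[m]=\chi_\eta[m-t]c[m]$. Parseval's identity in $t$ gives $\sum_t|\hat c_t|^2=|\hat c|^2*|\hat\chi_\eta|^2$. Hence
$$\sum_t\|c_t\|^2\le\|c\|^2,\qquad \sum_t\|c_t\|^2_{E(2\eta)}\le\|c\|^2_{E(\eta)}+\delta^2\|c\|^2 .$$
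Together with (15) and (A1), this yields $\sum_tc_t^\top\mathbf\Sigma_Sc_t\le H^Cc^\top\mathbf\Sigma_Sc$. Taking $c=\mathbf\Sigma_S^{-1}\mathbf v$ for an arbitrary real $\mathbf v$, we obtain
$$\mathbf v^\top\mathbf\Sigma_S^{-1}\mathbf v=\sum_t\mathbf v^\top c_t\le\Big(\sum_t\mathbf v^\top\mathbf\Sigma_{S_t}^{-1}\mathbf v\Big)^{1/2}\big(H^C\mathbf v^\top\mathbf\Sigma_S^{-1}\mathbf v\big)^{1/2},$$
where inverses are padded with zeros. Thus $\mathbf\Sigma_S^{-1}\preceq H^C\sum_t\mathbf\Sigma_{S_t}^{-1}$, and
$$\iota(S)\le H^C\sum_{t,t'}\delta^2\operatorname{tr}\big(\mathbf\Sigma_{S_t}^{-1}\mathbf T(\Delta)\mathbf\Sigma_{S_{t'}}^{-1}\mathbf T(\Delta)\big).$$

Each summand is the squared Hilbert–Schmidt norm of the form $\delta\mathbf T(\Delta)$ restricted to a pair of subspaces, so it is at most $\iota(S_t\cup S_{t'})$. For $|t-t'|\le R_0/2$, its expectation is therefore at most $I(R_0)$, and there are at most $H^CM$ such pairs. Each of the at most $C\delta^{-6}$ other summands is at most $H^Ce^{-H^2/C}$, by (A2). Since $I(R_0)\ge C^{-1}\delta^2$, the claim follows. ∎

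*Proof of Proposition 4.* Choose a closed arc disjoint from $E$ on which $\Delta$ has no zero. Let $h$ be a modulated copy of some $\psi_{\eta_0}$ with spectrum in that arc, normalized to $\|h\|=1$. Then $\int|\hat h|^2\Delta\ne0$.

Let $K$ be the number of arcs of $E$. For small fixed $\eta$, put
$$\Omega=\{f:\operatorname{dist}(f,E)\ge\eta\},\qquad p'=\max\{p,\,W+3K\eta\}.$$
Then $\Omega$ contains the spectrum of $h$, and $1-p'<|\Omega|$. Under $\mathrm P_{p'}$, Lemma 1 therefore applies to the set $S^c$ of missing positions. By the Borel–Cantelli lemma, $\sum_n|h[n]|A_n(S^c)<\infty$ almost surely.

Fix a small $\beta>0$. Choose $n_0$ such that $\sum_{|n|>n_0}|h[n]|A_n(S^c)\le\beta$ with probability at least $1/2$. This event increases with $S$. By Harris' inequality, with some probability $\pi_0>0$ independent of $\delta$, it holds and $S$ also contains all $|n|\le n_0$. Then
$$c=h-\sum_{n\notin S}h[n]\varphi_n$$
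is supported on $S$, has spectrum in $\Omega$, and satisfies $\|c-h\|\le C\beta$.

Put $r=H\lceil1/\eta\rceil$ and $\chi=1_{[-2r,2r]}*\chi_\eta$. Then $0\le\chi\le1$, $\chi=1$ on $[-r,r]$, and $|\hat\chi(f)|\le\delta$ for $\eta\le|f|\le1/2$. Hence $\|\chi c\|_E\le C\delta$ and $\|\chi c-h\|\le C\beta+o(1)$. By (4), the event
$$\mathcal A=\{\iota(S\cap[-3r,3r])\ge C^{-1}\delta^2/\tau^2\}$$
has $\mathrm P_{p'}[\mathcal A]\ge\pi_0$.

If $p>W$, then $p'=p$ for small $\eta$ and we are done. If $p=W$, the Cauchy–Schwarz inequality gives
$$\pi_0^2\le\mathrm P_p[\mathcal A]\Big(1+\frac{(3K\eta)^2}{p(1-p)}\Big)^{6r+1}\le\mathrm P_p[\mathcal A]\,e^{C\eta H},$$
with $C$ independent of $\eta$. Since $\eta$ is arbitrary, the claim follows. ∎

## Appendix E: Proof of Proposition 5

### The upper bound

By (14), it suffices to prove, for each $a<\gamma$, that $\mathbb EA_0^{2a}<\infty$ for some arc $\Omega$ in the interior of $E$. By (2) and continuity, we can choose $a'\in(a,\gamma)$, $p'>p$, a rational $w<W$, and $t_0>0$ such that the convex function
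$$\Lambda(t)=\log(1-p'+p'e^{2a't})-2a'wt$$
satisfies
$$\int_0^\infty\frac{\Lambda'(t_0+t)}{\cosh t}\,\mathrm dt\le0. \tag{16}$$
Let $\Omega=[-w/2-\eta,w/2+\eta]$, with $0<\eta<(W-w)/2$.

*The cost of a pattern.* Partition $\mathbb Z\setminus\{0\}$ into the blocks $\pm\{j^2,\dots,(j+1)^2-1\}$, $j\ge1$. On the unit cells around a block, let $\varrho$ equal the fraction of that block lying in $S$. Set $\varrho=0$ on the cell around $0$. Define
$$\mathcal K=\int d_+(\varrho(y))\,\mathrm dy,\qquad d_+(\varrho)=\sup_{t\ge0}\{t\varrho-\log(1-p'+p'e^t)\}.$$
Thus $d_+(\varrho)=\mathrm{KL}(\varrho\|p')$ for $\varrho\ge p'$, and $d_+(\varrho)=0$ otherwise.

For $\varrho\ge p'$ we have $\mathrm{KL}(\varrho\|p)\ge\mathrm{KL}(\varrho\|p')+\mathrm{KL}(p'\|p)$. By Chernoff's bound, the contribution of a block of size $n$ exceeds $y\ge0$ with probability at most $e^{-y-n/C}$. The blocks are independent, so $\mathbb Ee^{(a/a')\mathcal K}<\infty$. It therefore suffices to show that every finite $S\subset\mathbb Z\setminus\{0\}$ satisfies
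$$A_0(S)\le Ce^{\mathcal K/(2a')}. \tag{17}$$

*A harmonic majorant.* For $|y|<\pi/2$, let $Z_y=\operatorname{arsinh}(Z\cos y)$, where $Z$ is standard Cauchy. Its density is
$$\frac{\cos y\,\cosh t}{\pi(\sinh^2t+\cos^2y)},$$
which is the sum of the two Poisson kernels of the strip $|y|<\pi/2$. Extend $\Lambda$ from $[0,\infty)$ to an odd function, and put $U(x+\mathrm iy)=\mathbb E\Lambda(x+Z_y)$. Then $U$ is harmonic in the strip and vanishes at $x=0$.

On the half-strip $x>0$, the function $\Lambda(x)-U$ is bounded and subharmonic, with boundary values zero. So $\Lambda(x)\le U$ there. Since $|Z_y|\le|Z_0|$, (16) gives
$$\partial_xU=\mathbb E\Lambda'(|x+Z_y|)\le\mathbb E\Lambda'(t_0+|Z_0|)\le0\qquad(0\le x\le t_0).$$
Hence $U\le0$ for $0\le x\le t_0$.

*Placing additional zeros.* Take an integer $m$, large in terms of $S$, with $wm\in\mathbb Z$. We work on the circle $\mathbb R/m\mathbb Z$. Put
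$$e(y)=e^{2\pi\mathrm iy/m},\qquad \beta=e^{-2\pi/m},\qquad \lambda(y)=\log|1-\beta e(y)| .$$
The function $\lambda$ is even and smooth, with mean zero. We claim that some positive measure $\nu$ of mass $wm-|S|$ satisfies
$$\int[\lambda(y-x)-\lambda(y)]\,(\varrho\,\mathrm dy+\mathrm d\nu)\le\frac{\mathcal K}{2a'}\qquad\text{for all }x. \tag{18}$$

By the minimax theorem, it is enough to find such a $\nu$ after averaging $x$ over an arbitrary probability measure $\omega$. Put $G=\lambda*\omega-\lambda$ and $g=G-\min G\ge0$. The mean of $g$ is $\bar g=-\min G$. If $\nu$ is concentrated at a zero of $g$, the averaged left side of (18) equals $\int g(\varrho-w)\,\mathrm dy$.

If $\bar g>t_0$, then $\int g\varrho\le|S|(\bar g+\log m)\le wm\bar g$ for large $m$, so this quantity is nonpositive.

Suppose that $\bar g\le t_0$. We have $g(y)=\operatorname{Re}\Theta(\beta e(y))$, where
$$\Theta(\zeta)=\bar g+\mathrm i\vartheta+\int\log\frac{1-\zeta e(-x)}{1-\zeta}\,\mathrm d\omega(x),\qquad|\zeta|<1,$$
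and $\vartheta$ is any real number. Each Möbius map in the integral is constant or maps the disc onto a half-plane with $0$ on its boundary. Its argument therefore ranges over an interval of length at most $\pi$, and we can choose $\vartheta$ so that $|\operatorname{Im}\Theta|<\pi/2$. The mean value property gives
$$\frac1m\int\Lambda(g)\,\mathrm dy\le\frac1m\int U\big(\Theta(\beta e(y))\big)\,\mathrm dy=U(\Theta(0))\le0 .$$
By the definition of $d_+$, we have $2a'g(\varrho-w)\le d_+(\varrho)+\Lambda(g)$. Integration proves (18).

*The interpolating sequence.* Replace $\nu$ by $wm-|S|$ unit masses at its quantiles $y_j\in[-m/2,m/2]$, and replace $\varrho\,\mathrm dy$ by the counting measure of $S$. The total mass is unchanged, and the distribution function changes by at most $C\sqrt{1+|y|}$ at $y$.

For $|y|\le m/2$ we have $|\lambda'(y)|\le C/(1+|y|)$ and $|\lambda''(y)|\le C/(1+|y|)^2$. Integrate by parts and split the integral at $|y|=2|x|$. For $|x|\le m/2$, the left side of (18) changes by at most
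$$C\int_{-m/2}^{m/2}|\lambda'(y-x)-\lambda'(y)|\sqrt{1+|y|}\,\mathrm dy\le C(1+|x|)^{2/3}.$$

Now define
$$F(x)=e^{-\pi\mathrm iwx}\prod_{n\in S}(1-e(x-n))\prod_j(1-\beta e(x-y_j)).$$
It has frequencies in $[-w/2,w/2]$ and vanishes on $S$. The identity $|1-\beta e(y)|^2=(1-\beta)^2+\beta|1-e(y)|^2$ gives
$$\log|1-e(y)|\le\lambda(y)+\pi/m,\qquad \log|1-e(n)|\ge\lambda(n)-C/n^2\quad(n\in S).$$
Therefore
$$\log|F(x)/F(0)|\le\mathcal K/(2a')+C(1+|x|)^{2/3},$$
and by periodicity this holds for all real $x$. The sequence $\psi_\eta[n]F(n)/F(0)$ proves (17).

### The lower bound

By (5), we may assume that $\tau$ is small. Fix $w\in(W,1)$ and put $a=\gamma(p,w)$. Choose $\theta$ with $|\theta|<(w-W)/2$ and $\Delta(1/2+\theta)\ne0$. Then choose $v\in(w,1)$ such that $\Delta$ has no zero on $\theta+[v/2,1-v/2]$. In this part, $\Lambda(t)=\log(1-p+pe^{2at})-2awt$.

*The optimal density profile.* Let $\mathcal D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. The map $\zeta(z)=z/(1+\sqrt{1-z^2})$ sends $\mathcal D$ conformally onto the unit disc. For $y\in(-1,1)$, the Green function of $\mathcal D$ is
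$$G(z,y)=\log\Big|\frac{1-\zeta(y)\zeta(z)}{\zeta(z)-\zeta(y)}\Big|.$$
Comparing Laplacians and boundary values shows that
$$\int_{-1}^1G(z,y)\,\mathrm dy=\pi\big(\operatorname{Re}\sqrt{1-z^2}-|\operatorname{Im}z|\big)\ge0. \tag{19}$$
Put $g(y)=G(0,y)=\operatorname{arsech}|y|$ and
$$\varrho(y)=\frac{pe^{2ag(y)}}{1-p+pe^{2ag(y)}},\qquad \Phi(z)=\int_{-1}^1G(z,y)(\varrho(y)-w)\,\mathrm dy .$$
Then $\varrho$ is continuous with $\varrho(0)=1$. The potential $\Phi$ is continuous on $\mathbb C$ and vanishes outside $\mathcal D$.

For $x\in(-1,1)$ we have $G(x,y)=g\big(\frac{y-x}{1-xy}\big)$. Computing the measure of the level sets gives
$$\int_{-1}^1\Lambda(G(x,y))\,\mathrm dy=\int_0^\infty\frac{2\Lambda'(t)}{\cosh t}\cdot\frac{1-x^2}{1-x^2/\cosh^2t}\,\mathrm dt .$$
At $x=0$ this vanishes, by (2). It is nonpositive for every $x$, because $\Lambda'$ increases and the last factor is positive and nonincreasing in $t$.

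We also have $2at(\varrho(y)-w)\le\mathrm{KL}(\varrho(y)\|p)+\Lambda(t)$, with equality only at $t=g(y)$. It follows that
$$2a\Phi(0)=\int_{-1}^1\mathrm{KL}(\varrho\|p)\,\mathrm dy>0,\qquad \Phi(x)<\Phi(0)\quad\text{for real }x\ne0 .$$

Near $z=0$, the function $G(z,y)+\log|z-y|$ is harmonic and even in $\operatorname{Im}z$. Continuity of $\varrho$ therefore gives $\partial_\eta\Phi(x+\mathrm i\eta)\to-\pi(1-w)$ as $(x,\eta)\to(0,0^+)$.

Let $\Gamma$ be the boundary of $\{z\in\mathcal D:|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<\eta\}$. Use the derivative near $0$, and the strict maximum away from $0$. Since $v<1$, for small fixed $\eta$ we obtain
$$\max_\Gamma\Phi+\pi(v-w)\eta<\Phi(0). \tag{20}$$

*The probability of the profile.* Let $r$ be large. Under the measure $\tilde{\mathrm P}$, let each $n$ with $|n|<r$ belong to $S$ independently with probability $\varrho(n/r)$. Write $S_r=S\cap(-r,r)$, so that $0\in S_r$. By Chebyshev's inequality, with $\tilde{\mathrm P}$-probability tending to one,
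$$\sum_{n\in S_r\setminus\{0\}}g(n/r)=r\!\int g\varrho+o(r),\qquad \sum_{n\in S_r}G(z,n/r)=r\!\int G(z,\cdot)\varrho+o(r). \tag{21}$$
The second estimate is uniform on $\Gamma$, because the functions $G(z,\cdot)$, $z\in\Gamma$, are equicontinuous. On this event,
$$\log\frac{\mathrm d\tilde{\mathrm P}}{\mathrm d\mathrm P_p}=2ar\!\int g\varrho-r\!\int\log(1-p+pe^{2ag})+o(r)=2ar\Phi(0)+o(r).$$
So with $\mathrm P_p$-probability at least $e^{-2ar\Phi(0)-o(r)}$, we have $0\in S$ and (21).

*The filter.* Put $\zeta_n=\zeta(n/r)$ and $B(\zeta)=\prod_{n\in S_r}\frac{\zeta-\zeta_n}{1-\zeta_n\zeta}$. Regard $z$ as a function of $\zeta$. For $n\in S_r$, let $c[n]$ be the residue of $e^{-\pi wr\sqrt{1-z^2}}/B(\zeta)$ at $\zeta_n$, and set $c[n]=0$ otherwise. Then
$$\hat c(f)=\frac1{2\pi\mathrm i}\oint e^{-\pi wr\sqrt{1-z^2}-2\pi\mathrm ifrz}\,\frac{\mathrm d\zeta}{B(\zeta)} .$$
We need three estimates.

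- For $|f|\le w/2$, the exponential has modulus at most one by (19). Letting the contour approach the unit circle gives $|\hat c(f)|\le1$.
- By (19) and (21), $|c[0]|=\exp\big(\sum_{n\in S_r\setminus\{0\}}g(n/r)-\pi wr\big)=e^{r\Phi(0)+o(r)}$.
- For $|f|\le v/2$, use the contour $\zeta(\Gamma)$. By (19) and (21), the integrand is at most $\exp(r\max_\Gamma\Phi+\pi(v-w)\eta r+o(r))$ there. By (20), $\sup_{|f|\le v/2}|\hat c(f)|=o(\|c\|)$.

Fix $\varepsilon>0$ and take $r=\lceil(1+\varepsilon)\log(1/\tau)/(2\Phi(0))\rceil$, so that $2r\le R_0$. The sequence $c'[n]=e^{2\pi\mathrm i\theta n}c[n]/\|c\|$ satisfies $\|c'\|_E^2\le\tau$. All but $o(1)$ of its energy lies in $\theta+[v/2,1-v/2]$. By (4), for small $\tau$,
$$I(R_0)\ge\tau^{a(1+2\varepsilon)}\,\delta^2/\tau^2 .$$
Let $\varepsilon\downarrow0$ and $w\downarrow W$, and recall that $\tau\ge\delta$. This proves Proposition 5. ∎
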